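\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\F}{{\mathrm{F}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\Large\bf An Elementary Proof of the Error Bounds\\ for Decorrelating Matrix Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the non-asymptotic error bounds of Han, Chen, Zhang and Yao for the bilinear decorrelation of a matrix time series. Their proof rests on the Bernstein inequality of Merlev\`ede, Peligrad and Rio, which is obtained by a multiscale construction. For products of two observations, blocks of a single length turn out to give the same rate, with no truncation and no coupling. The only external tools are Davydov's covariance inequality and Weyl's eigenvalue inequality. The bounds are obtained in the Frobenius norm, hence also in the operator norm. Two examples show that the qualifications we attach to the original statement are necessary.
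\end{abstract}

\noindent{\it Keywords:} Bernstein inequality; Characteristic function; Eigenanalysis; Matrix time series; Strong mixing.

\section{Introduction}

Consider a series of $p\times q$ random matrices $X_t$ observed at $T$ time points. When $pq$ is large, a joint dynamic model has too many parameters, and one remedy is to look for linear coordinates in which the series splits into small uncorrelated pieces. \citet{chang2018} found such coordinates for vector series by an eigenanalysis. Proposals for matrix and tensor data include blind source separation \citep{virta2017}, sequential segmentation of columns and rows \citep{gao2020}, and the bilinear transformation of \citet{han2024}. The main result of the last paper, its Theorem~1, bounds the estimation errors non-asymptotically under strong mixing and tail conditions of exponential type.

The difficulty of that theorem lies in the deviation bound for a single sample autocovariance. Two standard tools are available. (i) The Fuk--Nagaev inequality of \citet[Theorem~6.2]{rio2000} applies, but it loses a logarithmic factor in the second term of the rate. (ii) The Bernstein inequality of \citet{mpr2011} gives the required power of the logarithm, and is the one invoked by \citet{han2024}. Its proof combines blocks arranged like a Cantor set, dyadic induction, truncation at varying levels and coupling. We know of no earlier proof of the theorem that avoids this inequality.

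In this paper we prove the theorem, including the deviation bound, directly. Three observations make this possible. First, the summands are products of two observations, so the available bound for their $L^k$ norms is of order $k^d$ with $d\ge1$. In this range the triangle inequality within a block costs nothing, and one block length suffices. Second, the indicator of a tail event can be replaced by a linear combination of a constant and two characteristic functions. The blocks can then be treated as independent at the price of one covariance inequality per block. Third, entrywise bounds control the Frobenius norm at the same cost as the operator norm. In that norm a single identity handles both the normalization and the eigenspaces, and it takes the place of Wedin's theorem in the original proof.

The individual devices are classical. Alternating blocks go back to \citet{bernstein1927}, and the approximate factorization of their characteristic function to \citet{vr1959}; \citet{bp1979} used characteristic functions to approximate mixing variables by independent ones. Our test function is de la Vall\'ee Poussin's difference of two triangles. The fourth moment of a block is bounded by splitting at the largest gap, as in \citet{dl1999}, and the Frobenius identity is familiar from \citet{dk1970} and \citet[Chapter~VII]{bhatia1997}. Our contribution is to show that these devices already give the full rate. We do not recover the general inequality of \citet{mpr2011}, which also covers lighter tails, maxima of partial sums and weaker dependence conditions.

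Section~\ref{sec:method} recalls the model and the estimators. Section~\ref{sec:theory} states the theorem and compares it with the original formulation. That formulation omits a smallness condition and suppresses the eigen-gap in one constant, and Section~\ref{sec:examples} shows that both are needed. The proofs are in the Appendix. Results of \citet{han2024} are quoted from the arXiv version.

\section{Methodology}\label{sec:method}

The model and the procedure in this section are those of \citet{han2024}. We describe the column transformation only, since the row transformation is obtained by working with $X_t^\top$.

\subsection{Decorrelation transformations}

The series $X_t=(X_{t,i,k})$ is weakly stationary with mean zero, and
\begin{equation}\label{model}
X_t=BU_tA^\top
\end{equation}
for invertible constant matrices $B$ and $A$. The latent $p\times q$ matrix $U_t$ is an $n_r\times n_c$ array of submatrices, any two of which are uncorrelated at every lag. The column groups have sizes $q_1,\ldots,q_{n_c}$, and `block diagonal' always refers to these sizes.

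\subsection{Normalization and identification}

Write $X_{t,i,\cdot}$ for row $i$ of $X_t$, fix an integer $\tau_0\ge1$, and put
\begin{gather}
\Sigma_{\tau,i,j}=\E\big(X_{t+\tau,i,\cdot}^\top X_{t,j,\cdot}\big),\nonumber\\
\Sigma=\frac1p\sum_{i=1}^p\Sigma_{0,i,i},\qquad
V_{\tau,i,j}=\Sigma^{-1/2}\Sigma_{\tau,i,j}\Sigma^{-1/2},\qquad
W=\frac1{p^2}\sum_{|\tau|\le\tau_0}\sum_{i,j=1}^pV_{\tau,i,j}V_{\tau,i,j}^\top.\label{defs}
\end{gather}
The last three matrices are $\Sigma_1^{(x)}$, $V^{(1)}_{\tau,i,j}$ and $W^{(1)}$ in \citet{han2024}. The target of estimation is
\[
A_*=(A_{*1},\ldots,A_{*n_c})=\Sigma^{-1/2}A\Sigma_u^{1/2},\qquad \Sigma_u=\E(U_t^\top B^\top BU_t)/p,
\]
where $A_{*j}$ has $q_j$ columns. The following identification is essentially Propositions~1 and~2 of that paper. We include a proof for completeness.

\begin{proposition}\label{prop}
If $\Sigma$ is invertible, then $A_*$ is orthogonal and $A_*^\top WA_*$ is block diagonal.
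\end{proposition}

Diagonalizing each block, we obtain orthonormal eigenvectors $\gamma_1,\ldots,\gamma_q$ of $W$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_q\ge0$, and a partition $G_1,\ldots,G_{n_c}$ of $\{1,\ldots,q\}$ such that
\begin{equation}\label{ident}
A_{*j}A_{*j}^\top=\sum_{k\in G_j}\gamma_k\gamma_k^\top,\qquad 1\le j\le n_c.
\end{equation}

\subsection{Estimation}

Given $X_1,\ldots,X_T$ with $T>\tau_0$, let
\[
\wh\Sigma_{\tau,i,j}=\frac1{T-\tau}\sum_{t=1}^{T-\tau}X_{t+\tau,i,\cdot}^\top X_{t,j,\cdot},\qquad
\wh\Sigma_{-\tau,i,j}=\wh\Sigma_{\tau,j,i}^\top,\qquad 0\le\tau\le\tau_0 .
\]
Substitution in \eqref{defs} defines $\wh\Sigma$, $\wh V_{\tau,i,j}$ and $\wh W$. Let $\wh\gamma_1,\ldots,\wh\gamma_q$ be orthonormal eigenvectors of $\wh W$ with eigenvalues $\wh\lambda_1\ge\cdots\ge\wh\lambda_q$, and set $\wt A_{*j}=(\wh\gamma_k)_{k\in G_j}$. Thus $(\wt A_{*1},\ldots,\wt A_{*n_c})$ is a column permutation of $(\wh\gamma_1,\ldots,\wh\gamma_q)$.

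\section{Theoretical properties}\label{sec:theory}

We write $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $\|Z\|_k=(\E|Z|^k)^{1/k}$ for a random variable $Z$. The strong mixing coefficient of two $\sigma$-fields is the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over events $E$ in the first and $E'$ in the second. Let $\alpha_X(g)$ be the supremum over $t$ of this coefficient for $\sigma(X_s,s\le t)$ and $\sigma(X_s,s\ge t+g)$. The three assumptions are those of \citet{han2024}.

\begin{assumption}\label{a:mix}
There are $c_0>0$ and $0<r_1\le1$ with $\alpha_X(g)\le\exp(-c_0g^{r_1})$ for all $g\ge1$.
\end{assumption}

\begin{assumption}\label{a:eig}
There are $c_*,c^*>0$ with $u^\top\Sigma u\ge c_*$ and $u^\top\Sigma_{0,i,i}u\le c^*$ for all unit vectors $u$ and all $i$.
\end{assumption}

\begin{assumption}\label{a:tail}
There are $c_1,c_2>0$ and $0<r_2\le2$ with $\P(|X_{t,i,k}|\ge x)\le c_1\exp(-c_2x^{r_2})$ for all $t,i,k$ and $x>0$.
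\end{assumption}

For $n_c\ge2$, the eigen-gap $\Delta$ is the minimum of $|\lambda_k-\lambda_l|$ over indices $k,l$ in different groups $G_j$. By Assumption~\ref{a:eig} and the Cauchy--Schwarz inequality,
\begin{equation}\label{apriori}
\|\Sigma_{\tau,i,j}\|_\op\le c^*,\qquad \|V_{\tau,i,j}\|_\op\le c^*/c_*,\qquad
\Delta\le\|W\|_\op\le\kappa:=(2\tau_0+1)(c^*/c_*)^2 .
\end{equation}

\begin{theorem}\label{thm}
Let \eqref{model} and Assumptions~\ref{a:mix}--\ref{a:tail} hold, and let $0<\epsilon_T<1$ with $pq/\epsilon_T\ge2$. Put $1/\beta_1=1/r_1+2/r_2$, $1/\beta_2=1/r_1+1/r_2$ and
\begin{equation}\label{eta}
\eta=q\left(\sqrt{\frac{\log(pq/\epsilon_T)}{T}}+\frac{[\log(Tpq/\epsilon_T)]^{1/\beta_1}}{T}
+\frac{[\log(Tpq/\epsilon_T)]^{2/\beta_2}}{T^2}\right).
\end{equation}
There are a constant $C_1$, depending only on $\tau_0$ and the constants in the assumptions, and an event $\Omega_T$ of probability at least $1-\epsilon_T$, on which the following hold.

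{\rm(i)} If $C_1\eta\le\kappa$, then $\wh\Sigma$ is positive definite and
\begin{equation}\label{VW}
\max_{|\tau|\le\tau_0,\ 1\le i,j\le p}\|\wh V_{\tau,i,j}-V_{\tau,i,j}\|_\F\le C_1\eta,\qquad
\|\wh W-W\|_\F\le C_1\eta .
\end{equation}

{\rm(ii)} If $n_c\ge2$ and $C_1\eta\le\Delta/2$, then \eqref{VW} holds and, with $C_2=2C_1/\Delta$,
\begin{equation}\label{proj}
\|\wt A_{*j}\wt A_{*j}^\top-A_{*j}A_{*j}^\top\|_\F\le\frac{C_1\eta}{\Delta-C_1\eta}\le C_2\eta,\qquad 1\le j\le n_c .
\end{equation}
\end{theorem}

When $n_c=1$, both projections in \eqref{proj} equal $I_q$.

\begin{remark}
Since $\|\cdot\|_\op\le\|\cdot\|_\F$, this gives Theorem~1 of \citet{han2024} with the same rate and the same probability. As in their proof, the constants involve $c_0,c_1,c_2$ and $\tau_0$, which their statement treats as fixed. We have made three further points explicit, and the statement is false without any one of them.

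(i) The condition $C_1\eta\le\kappa$ is absent from the original statement, but Example~\ref{ex1} shows that some such condition is required. By \eqref{apriori} it follows from the original proviso $C_1\eta\le\Delta/2$. It fails only when even the zero matrix lies within $C_1\eta$ of $W$ and of every $V_{\tau,i,j}$ in operator norm.

(ii) The dependence of $C_2$ on $\Delta$ is not shown in the original theorem, although Lemma~1 of that paper, from which the bound is derived, has the same middle expression as \eqref{proj}. Example~\ref{ex2} shows that the order $1/\Delta$ is exact.

(iii) The condition $pq/\epsilon_T\ge2$ excludes only a scalar series with $\epsilon_T>1/2$. For scalar Gaussian white noise and $\tau_0=3$, the probability of the first bound in \eqref{VW} tends to $[\P\{|N(0,1)|\le C_1\sqrt{\log(1/\epsilon)}\}]^3$ as $T\to\infty$ with $\epsilon_T=\epsilon$ fixed. This is less than $1-\epsilon$ when $\epsilon$ is close to $1$.
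\end{remark}

\begin{remark}
The proof never uses the third term of \eqref{eta}, so the theorem remains true with that term deleted. In \citet{han2024} it accounts for centring by sample means, which changes each entry of $\wh\Sigma_{\tau,i,j}$ by a product of two averages of entries of $X_t$. Lemma~\ref{lem:dev} in the Appendix applies to these averages as well. The change is therefore of order $(\eta/q)^2$, and the theorem also holds for the centred estimators.
\end{remark}

\section{Examples}\label{sec:examples}

The examples concern only the formulation of Theorem~\ref{thm} and play no part in its proof. In both, $A$ and $B$ are identity matrices, $n_r=1$, $n_c=2$, $\tau_0=1$ and $\epsilon_T=1/2$.

\begin{example}\label{ex1}
Let $T\ge4$ be even, $p=T^2$ and $q=2T+1$. Let all the $w_t$ and all the coordinates of the vectors $\zeta_t\in\mathbb R^q$ be independent uniform signs. Row $i$ of $X_t$ is $w_te_i^\top$ for $i\le2T$, where $e_i$ is the $i$-th coordinate vector, and every other row is $\zeta_t^\top$. The $X_t$ are i.i.d.\ with bounded entries, and the last column is independent of the others. The assumptions hold uniformly in $T$, with $c^*=1$ and $c_*=1/2$.

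With $J=\diag(1,\ldots,1,0)$, the matrix
\[
\wh\Sigma=\frac Jp+\Big(1-\frac2T\Big)\frac1T\sum_{t=1}^T\zeta_t\zeta_t^\top
\]
is positive definite, and it acts as $1/p$ on the orthogonal complement of $e_q,\zeta_1,\ldots,\zeta_T$. Put $v_i=\wh\Sigma^{-1/2}e_i$. Then $H=\sum_{i\le2T}v_iv_i^\top=\wh\Sigma^{-1/2}J\wh\Sigma^{-1/2}$ has the eigenvalue $p$ with multiplicity at least $T$. For $i,j\le2T$ we have $\wh V_{0,i,j}=v_iv_j^\top$ and $\wh V_{1,i,i}=a\,v_iv_i^\top$. Here $a$ is an average of an odd number $T-1$ of signs, so $|a|\ge1/T$. Hence, for every sample,
\[
\max_i\|\wh V_{1,i,i}\|_\op\ge\frac{\tr H}{2T^2}\ge\frac T2,\qquad
\|\wh W\|_\op\ge\frac{\|H\|_\op\tr H}{p^2}\ge T .
\]
The population matrices are bounded by \eqref{apriori}, and $\eta=O(\sqrt{T\log T})$. So for any $C_1$, both bounds in \eqref{VW} fail for large $T$, even in the operator norm.
\end{example}

\begin{example}\label{ex2}
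Let $p=1$, $q=2$ and $X_t=(x_t,y_t)$. The components are independent Gaussian MA(1) series with unit variance and lag-one autocorrelations $a_1\in(1/4,1/3]$ and $a_2=1/4$. The assumptions hold uniformly in $a_1$. Also $W=I_2+2\diag(a_1^2,a_2^2)$, so $\Delta=2(a_1^2-a_2^2)$ can be arbitrarily small. With $a=a_1+a_2$, a first-order expansion of $\wh\Sigma^{-1/2}$ about $I_2$ gives
\[
\wh W_{12}=\frac aT\sum_{t=1}^Tx_t(y_{t-1}+y_{t+1}-ay_t)+O_{\P}(1/T).
\]
By the central limit theorem for finitely dependent sequences, $\sqrt T\,\wh W_{12}$ converges in law to $N(0,\sigma^2)$, where
\[
\sigma^2=\frac{a^2}{2\pi}\int_{-\pi}^{\pi}(1+2a_1\cos\omega)(1+2a_2\cos\omega)(2\cos\omega-a)^2\,d\omega\ge\frac1{12}.
\]
The angle $\varphi$ between the leading eigenspaces of $\wh W$ and $W$ tends to zero in probability and satisfies $\tan2\varphi=2\wh W_{12}/(\wh W_{11}-\wh W_{22})$. Thus $\sqrt T\|\wh\gamma_1\wh\gamma_1^\top-\gamma_1\gamma_1^\top\|_\op=\sqrt T|\sin\varphi|$ converges in law to $|N(0,\sigma^2)|/\Delta$, while the error for the other ordering of the eigenvectors tends to $1$. Since $\sqrt T\eta\to2\sqrt{\log4}$, any valid $C_2$ is at least a fixed positive multiple of $1/\Delta$.
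\end{example}

\appendix

\section{Proofs}

We use two textbook inequalities. Davydov's inequality \citep[Corollary~A.2]{hh1980} states that
\begin{equation}\label{dav}
|\Cov(Z,Z')|\le8\alpha^{1/2}\|Z\|_4\|Z'\|_4
\end{equation}
for real random variables $Z,Z'$ measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. Weyl's inequality \citep[Corollary~III.2.6]{bhatia1997} states that the $k$-th largest eigenvalues of two symmetric matrices $P,Q$ differ by at most $\|P-Q\|_\op$.

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Since $\Sigma=A\Sigma_uA^\top$, we have $A_*A_*^\top=I_q$. Different column groups of $BU_t$ are uncorrelated at every lag. Hence $\Sigma_u$ is block diagonal, and $\Sigma_{\tau,i,j}=AD_{\tau,i,j}A^\top$ with $D_{\tau,i,j}$ block diagonal. It follows that $A_*^\top V_{\tau,i,j}A_*=\Sigma_u^{-1/2}D_{\tau,i,j}\Sigma_u^{-1/2}$ is block diagonal, and so is $A_*^\top WA_*$.
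\end{proof}

\begin{lemma}\label{lem:dev}
Let $d\ge1$, $r>0$ and $K\ge1$. Let $\xi_1,\ldots,\xi_n$ be real random variables with mean zero, such that $\|\xi_t\|_k\le Kk^d$ and $\alpha_\xi(g)\le K\exp(-g^r/K)$ for all integers $k\ge1$ and $g\ge0$. There is $C=C(d,r,K)$ such that
\[
\P\Big(\Big|\sum_{t=1}^n\xi_t\Big|>C\big\{\sqrt{nL}+(L+\log n)^{d+1/r}\big\}\Big)\le e^{-L}\qquad\text{for all }L\ge1 .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put $\rho(g)=\{K\exp(-g^r/K)\}^{1/2}$. The constant $C=C(d,r,K)$ may change at each occurrence.

\smallskip\noindent{\it Step 1: one block.}
The sum $Y$ of $\ell$ consecutive $\xi_t$ satisfies
\begin{equation}\label{block}
\|Y\|_k\le K\ell k^d,\qquad \E Y^4\le C\ell^2 .
\end{equation}
The first bound is the triangle inequality. For the second, take $t_1\le t_2\le t_3\le t_4$ with successive gaps $g_1,g_2,g_3$, split $\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}$ into two factors at a largest gap $g$, and apply \eqref{dav}. At an outer gap one factor has mean zero. At the middle gap the product of the two means is at most $C\rho(g_1)\rho(g_3)$ in absolute value, again by \eqref{dav}. Hence $|\E\,\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le C\{\rho(g)+\rho(g_1)\rho(g_3)\}$, and
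\[
\E Y^4\le C\ell\sum_{g\ge0}(g+1)^2\rho(g)+C\ell^2\Big(\sum_{g\ge0}\rho(g)\Big)^2\le C\ell^2 .
\]

\smallskip\noindent{\it Step 2: independent blocks.}
Fix an integer $b\ge1$ and an even integer $m\ge2$. Cut $\{1,\ldots,n\}$ into consecutive intervals of length $b$, the last possibly shorter. Let $Y_1,\ldots,Y_N$ be the sums over the odd-numbered intervals, with lengths $\ell_1,\ldots,\ell_N$. Let $S=\sum_jY_j$, and let $S'$ be a sum of independent variables with the same individual laws as the $Y_j$.

For $2\le k\le m$, the Cauchy--Schwarz inequality and \eqref{block} give
\[
\E|Y_j|^k\le(\E Y_j^4)^{1/2}\|Y_j\|_{2k}^{k-2}\le C\ell_j\{Kb(2k)^d\}^{k-2}\le C\ell_j\,k!\,M^{k-2},
\qquad M=e\,2^dKb\,m^{d-1}.
\]
The last step uses $k^k\le e^kk!$ and $k^d\le km^{d-1}$, which is where $d\ge1$ enters. As $\E Y_j=0$, the multinomial formula shows that, for $0<s\le1/(2M)$,
\[
\frac{s^m\,\E(S')^m}{m!}\le\prod_{j=1}^N\Big(1+\sum_{k=2}^m\frac{s^k\,\E|Y_j|^k}{k!}\Big)
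\le\prod_{j=1}^N(1+C\ell_js^2)\le e^{Cns^2}.
\]
Take $1/s=\sqrt{n/m}+2M$. Then $ns^2\le m$, so $\|S'\|_m\le Cm/s$. By Markov's inequality,
\begin{equation}\label{indep}
\P(|S'|>x)\le e^{-m}\qquad\text{for}\quad x=C(\sqrt{nm}+b\,m^d).
\end{equation}

\smallskip\noindent{\it Step 3: removing the dependence.}
Apply \eqref{dav} to the real and imaginary parts of $e^{\mathrm i\theta(Y_1+\cdots+Y_{j-1})}$ and $e^{\mathrm i\theta Y_j}$, which are more than $b$ time steps apart. Telescoping over $j$ gives
\[
|\E e^{\mathrm i\theta S}-\E e^{\mathrm i\theta S'}|\le32n\rho(b)\qquad\text{for all real }\theta .
\]
The triangle $\Lambda(u)=\max(1-|u|,0)$ is the characteristic function of the probability density $(1-\cos\theta)/(\pi\theta^2)$. Averaging over $\theta$, we obtain $|\E\Lambda(S/y)-\E\Lambda(S'/y)|\le32n\rho(b)$ for every $y>0$. The function
\[
h(u)=1-2\Lambda\Big(\frac u{2x}\Big)+\Lambda\Big(\frac ux\Big)
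\]
equals $0$ for $|u|\le x$, equals $1$ for $|u|\ge2x$, and equals $|u|/x-1$ in between. By \eqref{indep},
\[
\P(|S|>2x)\le\E h(S)\le\E h(S')+96n\rho(b)\le e^{-m}+96n\rho(b).
\]
The same holds for the even-numbered intervals, so $\P(|\sum_t\xi_t|>4x)\le2e^{-m}+192n\rho(b)$. Choose the least even $m$ and the least $b$ for which each of these two terms is at most $e^{-L}/2$. Then $m\le CL$ and $b\le C(L+\log n)^{1/r}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:frob}
Let $P=\sum_k\mu_ku_ku_k^\top$ and $Q=\sum_l\nu_lv_lv_l^\top$, where $(u_k)$ and $(v_l)$ are orthonormal bases. If real numbers $a_k,b_l$ satisfy $|a_k-b_l|\le R|\mu_k-\nu_l|$ for all $k,l$, then
\[
\Big\|\sum_ka_ku_ku_k^\top-\sum_lb_lv_lv_l^\top\Big\|_\F\le R\,\|P-Q\|_\F .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Since $u_k^\top(P-Q)v_l=(\mu_k-\nu_l)u_k^\top v_l$, we have $\|P-Q\|_\F^2=\sum_{k,l}(\mu_k-\nu_l)^2(u_k^\top v_l)^2$. The same identity holds with $a_k,b_l$ in place of $\mu_k,\nu_l$. Compare the two sums term by term.
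\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Constants now depend only on $\tau_0$ and the constants in the assumptions. For $0\le\tau\le\tau_0$, entry $(k,l)$ of $\wh\Sigma_{\tau,i,j}-\Sigma_{\tau,i,j}$ is the average of the $n=T-\tau\ge T/(\tau_0+1)$ variables
\[
\xi_t=X_{t+\tau,i,k}X_{t,j,l}-\E(X_{t+\tau,i,k}X_{t,j,l}).
\]
Integrating the tail in Assumption~\ref{a:tail} gives $\|X_{t,i,k}\|_m\le Cm^{1/r_2}$ for $m\ge1$, so $\|\xi_t\|_m\le Cm^{2/r_2}$ by the Cauchy--Schwarz inequality. Moreover $\alpha_\xi(g)\le\alpha_X(g-\tau_0)\le\exp\{-c_0(g/2)^{r_1}\}$ for $g\ge2\tau_0$, and $\alpha_\xi(g)\le1$ for all $g$. Thus Lemma~\ref{lem:dev} applies with $d=2/r_2\ge1$ and $r=r_1$, for which $d+1/r=1/\beta_1$.

Take $L=\log\{(\tau_0+1)p^2q^2/\epsilon_T\}$, so that $1\le L\le C\log(pq/\epsilon_T)$. By a union bound, there are a constant $C_0$ and an event $\Omega_T$ of probability at least $1-\epsilon_T$ on which all $(\tau_0+1)p^2q^2$ entries are at most $C_0\eta/q$ in absolute value. On $\Omega_T$, therefore,
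\begin{equation}\label{cov}
\max_{|\tau|\le\tau_0,\ i,j}\|\wh\Sigma_{\tau,i,j}-\Sigma_{\tau,i,j}\|_\F\le C_0\eta,\qquad
\|\wh\Sigma-\Sigma\|_\F\le C_0\eta .
\end{equation}
The rest of the argument is deterministic.

(i) Suppose that $C_0\eta\le c_*/2$. The eigenvalues of $\Sigma$ and $\wh\Sigma$ then lie in $[c_*/2,\infty)$, where $x\mapsto x^{-1/2}$ is Lipschitz. Lemma~\ref{lem:frob} gives $\|\wh\Sigma^{-1/2}-\Sigma^{-1/2}\|_\F\le C\eta$. By \eqref{apriori} and \eqref{cov}, the matrices $\Sigma^{-1/2}$, $\Sigma_{\tau,i,j}$ and their estimates have operator norm at most $C$. Replacing one factor at a time, and using $\|M_1M_2M_3\|_\F\le\|M_1\|_\op\|M_2\|_\F\|M_3\|_\op$, we get
\[
\|\wh V_{\tau,i,j}-V_{\tau,i,j}\|_\F\le C\eta,\qquad
\|\wh V_{\tau,i,j}\wh V_{\tau,i,j}^\top-V_{\tau,i,j}V_{\tau,i,j}^\top\|_\F\le C\eta .
\]
Averaging over $i,j$ and summing over $\tau$ proves \eqref{VW} with $C_1=\max\{(2\tau_0+1)C,\,2\kappa C_0/c_*\}$. With this choice, $C_1\eta\le\kappa$ implies the supposition $C_0\eta\le c_*/2$.

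(ii) Since $\Delta\le\kappa$, part (i) applies, and Weyl's inequality gives $|\wh\lambda_k-\lambda_k|\le C_1\eta$ for all $k$. Hence $|\wh\lambda_k-\lambda_l|\ge\Delta-C_1\eta$ whenever exactly one of $k,l$ lies in $G_j$. Apply Lemma~\ref{lem:frob} to $\wh W$ and $W$ with $a_k=b_k=\mathbf 1\{k\in G_j\}$ and $R=1/(\Delta-C_1\eta)$. In view of \eqref{ident} and \eqref{VW}, the conclusion is \eqref{proj}.
\end{proof}

\end{document}
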